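# Complete Causal Discovery with Mixed Linear and Nonlinear Additive Noise Models: Paying Only for Unidentifiable Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian additive noise model with both linear and nonlinear mechanisms determines its causal graph only in part. Liu et al. (2024) showed that, under faithfulness, Jacobians of score functions reveal all V-structures and spouse links. Their procedure searches over exponentially many subsets and is not guaranteed to find every identifiable direction. We give an algorithm that recovers the skeleton, all V-structures, all spouse links and exactly the identifiable directions. It allows arbitrary interactions between parents and arbitrary noise variances, and it needs strictly less than faithfulness. On $d$ variables it uses $O(d^{\omega+6})$ Jacobians, where $\omega$ is the size of the largest clique that stays undirected when equivalent Gaussian location-scale models are compared. The algorithm is not told $\omega$. The best earlier bound known to us is $d^{O(s)}$, where $s\ge\omega$ is the size of the largest clique left undirected by the Markov equivalence class. On some models with $\omega=1$, every method based only on conditional independence needs exponentially many tests. The dependence on $\omega$ is optimal, up to a fixed polynomial factor, among methods that read qualitative patterns in the Jacobians.

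**Keywords:** Causal Discovery; Additive Noise Models; Score Function; Equivalence Class; Identifiability; Query Complexity

## 1. Introduction

Conditional independences determine a causal directed acyclic graph (DAG) only up to Markov equivalence (Spirtes et al., 2000). In an additive noise model (ANM) with Gaussian noise, nonlinear mechanisms can remove this ambiguity (Peters et al., 2014), while linear ones leave it intact. A system with both kinds lies between these extremes.

Liu et al. (2024) study such systems through the Jacobian of the score. Their algorithm LNMIX finds the moral graph, orients some edges by a sufficient rule, and then searches for collider sets. Their Theorem 4.3 states that this search finds all V-structures and spouse links of a faithful model in the large sample limit. The search runs through subsets of the common neighbours of an edge, of which there can be $2^{d-2}$. The theorem also leaves open whether the remaining undirected edges are really unidentifiable.

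In this paper, we use nonlinearity to shorten the search as well as to orient edges. We integrate out only variables that are conditionally Gaussian with bounded precision. The marginals obtained in this way are closed under intersection. As a result, a large separating set can be generated from a few of its elements, and the number of elements needed is governed by the unidentifiable part of the graph.

Our contributions are the following.

- **A complete output.** Besides the V-structures and spouse links, we recover the whole class of equivalent ANMs, and hence every identifiable direction. The mechanisms need not be sums of univariate functions, and the parameters need not be generic.
- **A weaker hypothesis.** Faithfulness is required only on the marginals described above.
- **A smaller exponent.** The algorithm uses $O(d^{\omega+6})$ Jacobians, whatever the degrees of the graph. We bound $\omega$ in terms of the mechanisms and exhibit an exponential gap to all constraint-based methods.

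Theorem 1 in Section 4.4 is the precise statement. Like the theorem it improves, it concerns the large sample limit.

## 2. Related Work

**Constraint-based discovery.** The cost of the PC algorithm is exponential in the maximum degree (Spirtes et al., 2000). Building on the prefix sets of Shiragur et al. (2024), Franquesa Monés et al. (2026) recover the Markov equivalence class with $d^{O(s)}$ independence tests and prove that $2^{\Omega(s)}$ tests are necessary. Here $s$ is the size of the largest undirected clique of the essential graph. This is the closest complexity result, and we borrow from these papers the idea of refining a chain of ancestral sets.

**Equivalence of mixed models.** Rothenhäusler et al. (2018) characterize equivalent Gaussian ANMs whose mechanisms are sums of univariate functions. Under faithfulness, their class is connected by reversals of covered linear edges, and they compute it from a given member. This is the closest identifiability result. Example 2 shows that connectedness can fail in our setting.

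**Score-based identification.** Mixed second derivatives of a log-density encode conditional independence (Spantini et al., 2018). Rolland et al. (2022) find the leaves of nonlinear models from the diagonal of the score's Jacobian. Montagna et al. (2025) extend score methods to restricted ANMs and latent variables, and Huang and Zhou (2025) orient an essential graph under a restricted ANM. The guarantees of full orientation in these works assume identifiability.

**Tools.** Lemma 1 is a special case of the classical analysis of densities with normal conditionals (Arnold et al., 1999). Such densities also arise in the bivariate location-scale result of Khemakhem et al. (2021). Lemma 2 is standard for convex geometries (Edelman and Jamison, 1985). Shrinking a separator into an ancestral set follows Tian et al. (1998), and Appendix F adapts the root-picking recursion of He et al. (2015).

Section 3 sets up the problem. Section 4 presents the algorithm and the main theorem, Section 5 examines its complexity, and Section 6 concludes. All proofs are in the appendices.

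## 3. Preliminaries

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$ with parent sets $\mathrm{PA}_j$. The pair $(j,\mathrm{PA}_j)$ is a *family*. The set $\mathrm{AN}(Z)$ consists of $Z$ and its ancestors, and $Z$ is *ancestral* if $\mathrm{AN}(Z)=Z$. Every node counts as its own descendant.

A *V-structure* is a triple $u\to y\leftarrow v$ with $u,v$ nonadjacent. Its *tails* $u,v$ form a *spouse link*. Two DAGs are Markov equivalent if and only if they have the same skeleton and V-structures (Verma and Pearl, 1990). We say that $Z$ *separates* $(u,v)$ if $u,v\in Z$ and $Z\setminus\{u,v\}$ d-separates them. We write $B-j$ for $B\setminus\{j\}$.

**Model definition.** As in Liu et al. (2024),

$$X_j=f_j(X_{\mathrm{PA}_j})+N_j,\qquad N_j\sim\mathcal N(0,\sigma_j^2),\qquad j\in V,\tag{1}$$

with independent noises, $\sigma_j>0$ and arbitrary $C^2$ functions $f_j$. Let $p$ be the density of $X$.

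**Equivalence classes.** A DAG is a *representation* of $p$ if $p$ factorizes along it into Gaussian conditionals whose means and precisions are $C^2$ functions of the parents, with bounded precisions. It is *homoscedastic* if the precisions are constant, that is, if it is the graph of a model (1) generating $p$. Put

$$\mathcal E=\{\text{representations Markov equivalent to }\mathcal G\},\qquad \mathcal E_0=\{\text{homoscedastic members of }\mathcal E\}.$$

Our target is $\mathcal E_0$. An edge is *identifiable* if it has the same direction throughout $\mathcal E_0$. The larger class controls the cost:

$$\omega=\max\{|K|: K\text{ is a clique, and every edge within }K\text{ takes both directions in }\mathcal E\}.$$

Single nodes qualify, so $\omega\ge1$. Proposition 1 gives broad conditions under which $\mathcal E=\mathcal E_0$.

**Marginals.** For $B\subseteq V$, define $p_B$ pointwise by integrating $p$ over the other coordinates. It is positive. It is also finite everywhere, since the factors of nodes in $B$ are bounded and the remaining factors integrate to one. When $\log p_B$ is $C^2$, the Jacobian of its score is $J^B=\nabla^2\log p_B$.

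## 4. Causal Discovery via Jacobians of Closed Marginals

The method has three ingredients. We first identify the marginals that remain in the model class. We then describe the possible orientations of a layer of the graph that hides no spouse link. Finally, we split the graph into such layers.

### 4.1. Identifying Closed Sets

**Definition 1 (Closed set).** A node $j\in B$ is *removable* from $B$ if the conditional density $p_B/p_{B-j}$ is Gaussian in $x_j$ for every $x_{B-j}$, with a precision that is bounded in $x_{B-j}$. Let $L(B)$ be the set of removable nodes. A set is *closed* if it is obtained from $V$ by successively deleting removable nodes.

An ordering of $V$ is *admissible* if each node is removable from the initial segment that it ends. Every topological order of a representation is admissible, so its ancestral sets are closed.

**Lemma 1.**

*(i) If $B$ is closed, then $\log p_B$ is $C^2$. Moreover, $j\in L(B)$ if and only if $J^B_{jj}$ is bounded and does not depend on $x_j$. In that case the conditional precision is $-J^B_{jj}$, and both it and the conditional mean are $C^2$.*

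*(ii) If $i,j\in L(B)$ are distinct, then $(X_i,X_j)$ is jointly Gaussian given the rest of $X_B$, and $i\in L(B-j)$.*

By (i), a DAG is a representation whenever $p$ is Markov to it and one of its topological orders is admissible. Part (ii) says that deleting one removable node never spoils another. We will use the consequences of this property for two different deletion rules.

**Lemma 2.** *Let $\Lambda(B)\subseteq B$ be given for all $B\subseteq T$, and suppose $i\in\Lambda(B-j)$ for all distinct $i,j\in\Lambda(B)$. Call a set reachable if it is obtained from $T$ by successively deleting an element of $\Lambda$ of the current set. For $A\subseteq T$, make such deletions outside $A$ until none is possible, and call the result $c(A)$.*

*(i) The set $c(A)$ does not depend on the choices made. It is the smallest reachable superset of $A$, and $\Lambda(c(A))\subseteq A$.*

*(ii) Intersections of reachable sets are reachable. If $Z\subseteq B$ are reachable, then $Z$ is obtained from $B$ by deletions, and $\Lambda(B)\cap Z\subseteq\Lambda(Z)$.*

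*(iii) Every reachable $Z$ equals $c(\Lambda(Z))$.*

Both lemmas are proved in Appendix A. For $T=V$ and $\Lambda=L$, we write $\mathrm{cl}(A)$ for $c(A)$. Computing it takes at most $d$ Jacobians, all of closed sets.

For closed $B$, we have $J^B_{uv}\equiv0$ exactly when $X_u$ and $X_v$ are independent given the rest of $X_B$ (Spantini et al., 2018; Liu et al., 2024, Lemma 5). This holds whenever $B$ separates $(u,v)$. We assume the converse.

**Assumption 1 (Faithfulness on closed sets).** If $B$ is closed and $J^B_{uv}\equiv0$ for distinct $u,v\in B$, then $B$ separates $(u,v)$.

Faithfulness implies Assumption 1. The converse is false, as Example 1 in Appendix I shows.

### 4.2. Edge Orientation within a Layer

Lemmas 3–6 require only that $\mathcal G$ is a representation satisfying Assumption 1. In particular, they apply to every member of $\mathcal E$.

**Definition 2 (Layer).** A *layer* is a pair $S\subsetneq T$ of ancestral sets. It is *clean* if every V-structure of $\mathcal G[T]$ has both tails in $S$. Its graph $\Gamma$ has vertex set $T$ and joins $u,v$ if both lie in $S$ or $J^T_{uv}\not\equiv0$.

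By Assumption 1, $\Gamma$ is the moral graph of $\mathcal G[T]$ with $S$ made complete. Define

$$L^*(B)=\{j\in L(B)\setminus S:\text{ the }\Gamma\text{-neighbours of }j\text{ in }B\text{ form a clique of }\Gamma\}.$$

This rule satisfies the hypothesis of Lemma 2. We call its deletions from $T$ *peeling*, and write $\mathrm{cl}^*$ for its closure operator. Every set reached by peeling is closed and contains $S$.

A clique $K$ of $\Gamma$ is *free* if $K\subseteq L^*(B)$ for some $B$ reached by peeling. By Lemma 2, this is equivalent to $K\subseteq L^*(\mathrm{cl}^*(K))$. Subsets of free cliques are free.

**Lemma 3.** *Let $(S,T)$ be clean.*

*(i) The graph $\Gamma$ agrees with the skeleton on all pairs not contained in $S$.*

*(ii) The reverse of a topological order of $\mathcal G[T\setminus S]$ is a peeling sequence. Conversely, every maximal peeling sequence ends at $S$, and reorienting the edges within $T\setminus S$ along its reverse gives a member of $\mathcal E$.*

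*(iii) Every free clique has at most $\omega$ nodes.*

The proof is in Appendix B.

### 4.3. Identifying V-Structures by Splitting Layers

Fix a layer $(S,T)$. A *witness* is a closed set $Z$ with $S\subseteq Z\subseteq T$ that separates a pair $(u,v)$, where $v\notin S$ and $T$ does not separate $(u,v)$. Such a pair is a spouse link of $\mathcal G[T]$, so a clean layer has no witness. Under Assumption 1, a witness is recognized by comparing the zeros of $J^Z$ and $J^T$.

**Lemma 4.**

*(i) (Growing.) Let $Z$ be a witness for $(u,v)$. Add nodes of $T$ one at a time, keeping the set closed and separating for $(u,v)$, until this is impossible. The result $M$ is $T$ minus the descendants of the common children of $u$ and $v$. It is ancestral, and $S\subsetneq M\subsetneq T$.*

*(ii) (Shrinking.) Suppose $T$ separates $(t,w)$. Starting from $T$, delete removable nodes outside $S\cup\{t,w\}$ one at a time, keeping $(t,w)$ separated, until this is impossible. The result $m(t,w)$ lies in $S\cup\mathrm{AN}(\{t,w\})$.*

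Thus a single witness splits the layer. To find one, we start from *seeds*, which are the set $S$ and one set $m(t,w)$ for each pair separated by $T$.

**Lemma 5.** *If $(S,T)$ is not clean, then $\mathrm{cl}(m\cup K)$ is a witness for some seed $m$ and some $K\subseteq T$ with $|K|\le\omega+2$.*

This is the central step. A separator may contain almost all nodes, but only $\omega+2$ of them have to be guessed. Since $\omega$ is unknown, we also need a rule for stopping.

**Lemma 6.** *If $(S,T)$ is not clean and has no free clique of size $k+1$, then $\mathrm{cl}^*(K)$ is a witness for some $K\subseteq T\setminus S$ with $|K|\le k+1$.*

These three lemmas are proved in Appendices C, D and E.

### 4.4. The Complete Algorithm

**Algorithm 1.**

1. Start with the single layer $(\emptyset,V)$.
2. While some layer $(S,T)$ is uncertified, compute its graph $\Gamma$ and its seeds. Then, for $k=1,2,\dots$:
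   - Examine $\mathrm{cl}(m\cup K)$ for all seeds $m$ and all $K\subseteq T$ with $|K|\le k+2$.
   - Examine $\mathrm{cl}^*(K)$ for all $K\subseteq T\setminus S$ with $|K|\le k+1$.
   - If a witness is found, grow it to $M$, replace the layer by $(S,M)$ and $(M,T)$, and leave the loop over $k$.
   - Otherwise, if no free clique has size $k+1$, certify the layer and leave the loop over $k$.
3. In each final layer $(S,T)$, join every $y\in T\setminus S$ to its $\Gamma$-neighbours. Report $u\to y\leftarrow v$ whenever $u,v\in S$ are nonadjacent neighbours of $y$ in the resulting skeleton.
4. For each final layer, each free clique $K$ and each $j\in K$, record $(j,F)$ in a list $\mathcal F$, where $F$ is the set of $\Gamma$-neighbours of $j$ in $\mathrm{cl}^*(K)$. Record it also in $\mathcal F_0$ if $J^{\mathrm{cl}^*(K)}_{jj}$ is constant.
5. Orient the edges from $\mathcal F_0$ by the recursion in Appendix F.

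Write $\binom d{\le k}=\sum_{i\le k}\binom di$.

**Theorem 1.** *Let $p$ be generated by model (1) and satisfy Assumption 1. Then:*

*(i) Algorithm 1 returns the skeleton, all V-structures and all spouse links of $\mathcal G$.*

*(ii) The class $\mathcal E_0$ consists of the graphs of all models (1) that generate $p$ and satisfy Assumption 1. A DAG belongs to $\mathcal E_0$ if and only if it has the returned skeleton and V-structures and all its families lie in $\mathcal F_0$.*

*(iii) The algorithm directs an edge if and only if it is identifiable, and the direction is correct.*

*(iv) It evaluates Jacobians only of closed sets, and their number is*

$$O\!\left(d^4\binom d{\le\omega+2}\right)\subseteq O(d^{\omega+6}),$$

*with an absolute implied constant. The remaining computation takes time $\mathrm{poly}(d)\binom d{\le\omega+2}$.*

The proof is in Appendix F. If $p$ is faithful to $\mathcal G$, then $\mathcal E_0$ is the set of graphs of all faithful models (1) that generate $p$.

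The algorithm asks three kinds of questions: whether an entry of a Jacobian vanishes, whether it is constant, and whether a node is removable. There are finitely many such questions, so consistent answers give a consistent algorithm. For estimation, "bounded" may be replaced by "at most $\lambda$" in the definitions of representation and removability. Here $\lambda$ is any known bound on the noise precisions of the models in $\mathcal E_0$. The proof of Theorem 1 is unchanged, because the deletion in Lemma 1(ii) never increases a precision.

## 5. Complexity

Call $j$ *fully nonlinear* if, for each parent $i$, the function $f_j$ is not affine in $x_i$ for some value of its other arguments. Roots are fully nonlinear by default.

**Proposition 1.**

*(i) We have $\omega\le s$.*

*(ii) Every edge into a fully nonlinear node has the same direction throughout $\mathcal E$. Hence $\omega\le1+\ell$, where $\ell$ is the largest size of a clique containing no fully nonlinear node.*

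*(iii) If all $f_j$ are polynomials, or all are sums of univariate functions, then $\mathcal E=\mathcal E_0$.*

When each mechanism is either linear or fully nonlinear, only cliques of linear nodes therefore affect the bound on the exponent. In the cases of (iii), every identifiable DAG is recovered with $O(d^7)$ Jacobians, however many linear edges it has.

The next result calibrates these bounds. Its proof hides an independence from the algorithm, in the spirit of Zhang et al. (2024) and Franquesa Monés et al. (2026). A *pattern query* at an arbitrary set $B$ returns $L(B)$ and the positions of the zero entries and the constant entries of $J^B$.

**Proposition 2.** *Let $r\ge2$ and $d\ge2r+3$. Consider adaptive, possibly randomized algorithms that return the V-structures with probability at least $1/2$.*

*(i) On faithful linear Gaussian models with $\omega=r$, at least $\frac12\binom dr-1$ pattern queries are needed in the worst case.*

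*(ii) On faithful models (1) with $\omega=1$, an algorithm using only conditional independence tests needs at least $\frac12\binom dr-1$ tests in the worst case.*

In this range, Theorem 1 is within a factor $O(d^7)$ of the bound in (i). Taking $r=\lfloor(d-3)/2\rfloor$ in (ii) gives $2^{d-O(\log d)}$ tests, against $O(d^7)$ Jacobians for Algorithm 1. The proofs are in Appendices G and H.

## 6. Conclusion

Jacobians of closed marginals determine everything that is identifiable about the graph of a mixed Gaussian ANM under Assumption 1. Their number is exponential only in $\omega$. This strengthens the theorem of Liu et al. (2024) in its hypothesis, its conclusion and its cost.

The analysis treats the Jacobians as known. We give no finite-sample rates or experiments, and the polynomial overhead has not been optimized. Outside the cases of Proposition 1(iii), $\omega$ may count reversals that require heteroscedastic noise, although the output is still exact for $\mathcal E_0$. The lower bounds do not cover methods that use the numerical values of the Jacobians.

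## References

B. C. Arnold, E. Castillo, and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geometriae Dedicata*, 19, 1985.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Y. He, J. Jia, and B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 16, 2015.

S. Huang and Q. Zhou. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.

I. Khemakhem, R. Monti, R. Leech, and A. Hyvärinen. Causal autoregressive flows. In *AISTATS*, 2021.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

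W. Liu, B. Huang, E. Gao, Q. Ke, H. Bondell, and M. Gong. Causal discovery with mixed linear and nonlinear additive noise models: A scalable approach. In *CLeaR*, 2024.

F. Montagna, P. M. Faller, P. Blöbaum, E. Kirschbaum, and F. Locatello. Score matching through the roof: Linear, nonlinear, and latent variables causal discovery. In *CLeaR*, 2025.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2014.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. In *ICML*, 2022.

D. Rothenhäusler, J. Ernest, and P. Bühlmann. Causal inference in partially linear structural equation models. *Annals of Statistics*, 46, 2018.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

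A. Spantini, D. Bigoni, and Y. Marzouk. Inference via low-dimensional couplings. *Journal of Machine Learning Research*, 19, 2018.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical report, UCLA, 1998.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *AISTATS*, 2024.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $U_B=-\log p_B$.

(i) The function $U_V$ is $C^2$. Suppose $U_B$ is $C^2$ and $j\in L(B)$. With $z=x_{B-j}$, write

$$U_B(x_j,z)=\tfrac12q(z)x_j^2+h(z)x_j+U_B(0,z),\qquad q>0.$$

The functions $q$ and $h$ are linear combinations of $U_B(-1,z)$, $U_B(0,z)$ and $U_B(1,z)$, so they are $C^2$. So are the conditional mean $-h/q$ and

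$$U_{B-j}=U_B(0,\cdot)-\frac{h^2}{2q}+\frac12\log\frac q{2\pi}.$$

Induction gives smoothness for all closed sets, and $J^B_{jj}=-q$.

Conversely, if $J^B_{jj}$ does not depend on $x_j$, then $U_B$ is quadratic in $x_j$. Its leading coefficient is positive because $p_{B-j}$ is finite. The conditional is therefore Gaussian with precision $-J^B_{jj}$.

(ii) Fix the coordinates in $B\setminus\{i,j\}$. The function $U_B$ is quadratic in each of $x_i$ and $x_j$ separately. Interpolation at three values of $x_i$ shows that it is a polynomial in the pair.

Its second derivatives $\partial_i^2U_B$ and $\partial_j^2U_B$ are bounded polynomials, so they are positive constants $a$ and $b$. Hence

$$U_B=\tfrac12ax_i^2+\tfrac12bx_j^2+cx_ix_j+\text{an affine function}.$$

Finiteness of $p_{B\setminus\{i,j\}}$ forces $ab>c^2$, so the pair is conditionally Gaussian. After integrating out $x_j$, the precision of $X_i$ is $a-c^2/b\in(0,a]$. As the fixed coordinates vary, $a$ stays bounded. Thus $i\in L(B-j)$. □

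*Proof of Lemma 2.* We show by induction on $|B|$ that all maximal runs of deletions outside $A$ starting from $B$ have the same end. If two runs begin with the same node, apply the induction hypothesis. If they begin with $i\ne j$, then both $B-i$ and $B-j$ can continue to $B\setminus\{i,j\}$, and the hypothesis again gives the same end.

A reachable superset of $A$ is obtained by deletions outside $A$, and continuing from it leads to $c(A)$. Also $\Lambda(c(A))\subseteq A$ by maximality. This proves (i).

For reachable $B,B'$, part (i) gives $c(B\cap B')\subseteq B\cap B'$, so the intersection is reachable. For reachable $Z\subseteq B$, taking $A=Z$ gives a run from $B$ to $Z$. Elements of $\Lambda(B)$ stay deletable along it. This proves (ii).

Finally, $Z$ is terminal for $A=\Lambda(Z)$, which gives (iii). □

## Appendix B. Proof of Lemma 3

*Proof.* (i) Moralization adds only spouse links, and in a clean layer these lie in $S$.

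(ii) Take a topological order that lists $S$, then $T\setminus S$, then $V\setminus T$. Each $j\in T\setminus S$ is removable from its initial segment. By (i), its $\Gamma$-neighbours there are its parents, which form a clique of $\Gamma$. So the reversed order of $T\setminus S$ is a peeling sequence ending at $S$. By Lemma 2, every maximal peeling sequence ends at $S$.

Now replace the middle part of the order by the reverse of any maximal peeling sequence. The new order is admissible. Orient the skeleton along it.

Nodes outside $T\setminus S$ keep their parents. A node in $T\setminus S$ keeps its parents in $S$, and its new parent set is a clique of $\Gamma$. By (i), any two nonadjacent parents of that node lie in $S$. Hence the V-structures are unchanged. The new DAG is Markov equivalent to $\mathcal G$ and has an admissible order, so it belongs to $\mathcal E$.

(iii) If $K\subseteq L^*(B)$, the nodes of $K$ can be peeled next in any order. By (i), $K$ is a clique of the skeleton. By (ii), each of its edges takes both directions in $\mathcal E$. □

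## Appendix C. Proof of Lemma 4

We use the moralization criterion of Lauritzen et al. (1990). A set $Z\ni u,v$ separates $(u,v)$ if and only if every path between them in the moral graph of $\mathcal G[\mathrm{AN}(Z)]$ has an interior node in $Z$. Four facts follow.

- **(D1)** If $Z$ separates $(u,v)$ and $Z\subseteq Z'\subseteq\mathrm{AN}(Z)$, then so does $Z'$. The moral graph is the same for both sets.
- **(D2)** If $Z$ separates $(u,v)$ and $A\ni u,v$ is ancestral, then so does $Z\cap A$. The new moral graph is a subgraph of the old one, and all its vertices lie in $A$.
- **(D3)** An ancestral set containing $u,v$ separates them if and only if they are nonadjacent and have no common child in it.
- **(D4)** A set separating $(u,v)$ contains no descendant of a common child. It contains every common neighbour that is not a common child. Otherwise a path of length two would be open.

*Proof.* (i) Let $M$ be the set described in the statement. It is ancestral, and by (D4) it contains every separating subset of $T$. It suffices to show that a closed separating set $Z\subsetneq M$ can be enlarged by one node.

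If $Z$ is not ancestral, then by Lemma 2 it is obtained by deletions from the closed set $\mathrm{AN}(Z)$. Restore the last deleted node. The result is closed, and it separates by (D1).

If $Z$ is ancestral, add the first node of $M\setminus Z$ in a topological order. The result is ancestral, hence closed, and it separates by (D3).

Finally, $M\ne S$ because $v\in M$, and $M\ne T$ because $T$ does not separate $(u,v)$.

(ii) Put $A=S\cup\mathrm{AN}(\{t,w\})$, and suppose the current set $Z$ is not contained in $A$. Choose a topological order that begins with $A$, and let $z$ be the last node of $Z$. Then $z\notin A$.

The set $Z-z$ is the intersection of $Z$ with the ancestral set of all predecessors of $z$. It is closed by Lemma 2, and it separates by (D2). Lemma 2(ii) shows that $z$ is removable from $Z$. So the procedure has not yet stopped. □

## Appendix D. Proof of Lemma 5

*Proof.* Fix a topological order that lists $S$ first and $T\setminus S$ next. Among the spouse links of $\mathcal G[T]$ not contained in $S$, choose $(u,v)$ with $u$ before $v$ and with $v$ as early as possible. Then $v\notin S$, and the following holds.

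$(\star)$ *If two nonadjacent predecessors of $v$ have a common child in $T$, then both lie in $S$.*

Let $I$ be the initial segment ending at $v$. It is closed. We will find a seed $m\subseteq I$ and a set $K_0\subseteq I$ with

$$|K_0|\le\omega,\qquad \mathrm{PA}_v\subseteq\mathrm{cl}(m\cup K_0).\tag{2}$$

This suffices. The set $Z=\mathrm{cl}(m\cup K_0\cup\{u,v\})$ lies in $I$ and contains $S\cup\mathrm{PA}_v$. It separates $(u,v)$ by the local Markov property of d-separation, whereas $T$ does not.

If $\mathrm{PA}_v\subseteq S$, take $m=S$ and $K_0=\emptyset$. Otherwise let $w$ be the last parent of $v$, so that $w\notin S$. Put

$$F=\mathrm{PA}_w\cup\{w\},\qquad B=S\cup\mathrm{AN}(\{w\}).$$

Property $(\star)$ has three consequences:

- every other parent of $v$ is adjacent to $w$, so $\mathrm{PA}_v\subseteq F$;
- the layer $(S,B)$ is clean;
- every node of $F\setminus S$ is adjacent to all other nodes of $F$.

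Let $W$ be the set of nodes in $F\setminus S$ that have a skeleton neighbour in $B\setminus F$. Note that $w\notin W$.

**Step 1: some seed satisfies $S\cup W\subseteq m\subseteq B$.** If $W=\emptyset$, take $m=S$. Otherwise let $j^*$ be the last node of $W$, and let $t\in B\setminus F$ be adjacent to it.

Suppose $j^*\to t$. Then $t\notin S$, so there is a directed path from $t$ to $w$. Its first node in $F$ belongs to $W$ and comes after $j^*$, a contradiction. Hence $t\to j^*$.

Every other $j\in W$ is also a parent of $j^*$, so it is adjacent to $t$ by $(\star)$. Thus every node of $W$ is both a neighbour of $t$ and a parent of $w$.

The nodes $t$ and $w$ are nonadjacent predecessors of $v$, and $w\notin S$. By $(\star)$ and (D3), $T$ separates them. The seed $m=m(t,w)$ contains $W$ by (D4), and it lies in $B$ by Lemma 4(ii).

**Step 2: the choice of $K_0$.** Put

$$K_0=(L(B)\cap F)\setminus(S\cup W).$$

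Let $j\in F\setminus(S\cup W)$. Since $(S,B)$ is clean, the neighbours of $j$ in the moral graph of $\mathcal G[B]$ are exactly $F-j$. They form a clique of that graph. Therefore $K_0$ is a free clique of the clean layer $(S,B)$, and Lemma 3(iii) gives $|K_0|\le\omega$.

**Step 3: $F\subseteq\mathrm{cl}(m\cup K_0)$.** By Lemma 2, this closure is obtained from the closed set $B$ by deleting removable nodes outside $m\cup K_0$. Suppose some node of $F$ is deleted. Let $j$ be the first one, deleted from a set $B'$ with $F\subseteq B'\subseteq B$. Then $j\in F\setminus(S\cup W\cup K_0)$.

By Step 2, the conditional density of $X_j$ given $X_{B-j}$ depends only on $x_F$. It therefore equals the conditional density given $X_{B'-j}$. Since $j\in L(B')$, it follows that $j\in L(B)$. Then $j\in K_0$, a contradiction.

As $\mathrm{PA}_v\subseteq F$, this proves (2). □

## Appendix E. Proof of Lemma 6

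*Proof.* Use a topological order as in Appendix D. Let $v$ be the last node of $T\setminus S$ that has an earlier $\Gamma$-neighbour $u\notin\mathrm{PA}_v$. Such a node exists, since the later end of any spouse link of $\mathcal G[T]$ not contained in $S$ has this property.

For every node of $T$ after $v$, its earlier $\Gamma$-neighbours are its parents, which form a clique of $\Gamma$. It is also removable from its initial segment. Hence the initial segment $I$ ending at $v$ is reached by peeling.

Put $Z=\mathrm{cl}^*(\mathrm{PA}_v\cup\{u,v\})$. Then $Z\subseteq I$ and $\mathrm{PA}_v\subseteq Z$, so $Z$ separates $(u,v)$. The set $T$ does not, because $u,v$ are adjacent in $\Gamma$ and $v\notin S$. Thus $Z$ is a witness.

Let $K=L^*(Z)$. Lemma 2 gives $Z=\mathrm{cl}^*(K)$ and $K\subseteq\mathrm{PA}_v\cup\{u,v\}$. Since $\mathrm{PA}_v\cup\{v\}$ is a clique of $\Gamma$, the set $K\setminus\{u\}$ is a free clique. It has at most $k$ nodes, so $|K|\le k+1$. □

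## Appendix F. Proof of Theorem 1

*Proof.* **(Skeleton and V-structures.)** By Lemma 4, every set that bounds a layer is ancestral. There are at most $d-1$ splits. By Lemma 6, every certified layer is clean.

The loop over $k$ ends no later than $k=\omega$. For a layer that is not clean, this follows from Lemma 5. For a clean layer, it follows from Lemma 3(iii).

Lemma 3(i) now gives the skeleton. In a clean layer, each V-structure with its middle node in $T\setminus S$ has both tails in $S$. Conversely, all neighbours in $S$ of a node in $T\setminus S$ are its parents. This proves (i).

**(The equivalence class.)** A run of the algorithm depends only on $p$. The argument above therefore applies to every representation that satisfies Assumption 1, and all of them have the same skeleton and V-structures. Conversely, Markov equivalence preserves Assumption 1. This proves the first assertion of (ii). It also shows that the final layers are ancestral and clean in every member of $\mathcal E$.

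Let $(j,F)$ be a family of a member of $\mathcal E$. By Lemma 3(ii), there is a set $B$, reached by peeling the layer of $j$, such that $j\in L^*(B)$ and $F$ is its $\Gamma$-neighbourhood in $B$. Put $Z=\mathrm{cl}^*(F\cup\{j\})$ and $K=L^*(Z)$. Lemma 2 gives

$$Z\subseteq B,\qquad j\in K\subseteq F\cup\{j\},\qquad Z=\mathrm{cl}^*(K).$$

So $K$ is a free clique, and $(j,F)\in\mathcal F$.

Conversely, take a pair $(j,F)$ recorded from a free clique $K$. Peel to $\mathrm{cl}^*(K)$, peel $j$, and continue to $S$. By Lemma 3(ii), $(j,F)$ is a family of a member of $\mathcal E$, in which $\mathrm{cl}^*(K)$ is an initial segment ending at $j$. Hence $X_j$ given $X_F$ is Gaussian with a $C^2$ mean and precision $-J^{\mathrm{cl}^*(K)}_{jj}$.

It follows that all families of members of $\mathcal E_0$ lie in $\mathcal F_0$. If a DAG is Markov equivalent to $\mathcal G$ and uses only families in $\mathcal F_0$, then $p$ factorizes along it into homoscedastic Gaussian conditionals. This proves (ii).

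**(Complete orientation.)** Given $\mathcal F'\subseteq\mathcal F_0$, we decide whether some member of $\mathcal E_0$ uses only families in $\mathcal F'$.

Fix a final layer. For a nonempty $D\subseteq T\setminus S$ that is connected in $\Gamma$, let $\partial D$ be the set of its $\Gamma$-neighbours outside $D$. Call $D$ *solvable* if there is $j\in D$ such that $(j,\partial D)\in\mathcal F'$ and every component of $D-j$ is solvable. We claim that the desired DAG exists if and only if, in every layer, all components of $T\setminus S$ are solvable.

Suppose they are. List the layers in sequence. Order each solvable set by placing its chosen node $j$ first and then treating the components of $D-j$ recursively. By induction, $\partial D$ precedes $D$. Since $(j,\partial D)\in\mathcal F$, the set $\partial D$ is a clique of $\Gamma$ whose nodes are all adjacent to $j$. So the parents of $j$ are exactly $\partial D$. As in Appendix B, the V-structures are those of $\mathcal G$, and (ii) shows that the DAG lies in $\mathcal E_0$.

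Conversely, take such a DAG and a topological order that lists the layers in sequence. Let $D$ be connected, with $\partial D$ preceding $D$, and let $j$ be its first node. Suppose some $a\in\partial D$ is not adjacent to $j$. Take a shortest path in $\Gamma$ from $a$ to $j$ with interior in $D$. Its latest node is interior and has two earlier neighbours that are nonadjacent in $\Gamma$. This contradicts Lemma 3(ii).

Hence $\mathrm{PA}_j=\partial D$. Every component $D'$ of $D-j$ has $\partial D'\subseteq\partial D\cup\{j\}$, which precedes $D'$. By induction, $D$ is solvable. The components of $T\setminus S$ have their boundaries in $S$, so the claim follows.

A solvable set is determined by its pair $(j,\partial D)$, since it is the component of $\Gamma-\partial D$ that contains $j$. There are thus at most $|\mathcal F'|$ candidates, and they can be processed in order of size.

To decide whether $i\to j$ occurs in $\mathcal E_0$, obtain $\mathcal F'$ from $\mathcal F_0$ by discarding the families of $j$ that omit $i$. Step 5 makes this decision for both directions of each edge, and directs the edge when only one occurs. This proves (iii).

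**(Cost.)** At most $2d-1$ layers are processed. In each layer:

- the $O(d^2)$ seeds take $O(d^2)$ Jacobians each;
- $O\big(d^2\binom d{\le\omega+2}\big)$ closures are examined, reusing those from smaller $k$, and each takes at most $d$ Jacobians;
- growing a witness takes $O(d^3)$ Jacobians, where a candidate is queried only after $\mathrm{cl}$ has confirmed that it is closed.

All queried sets are closed. The stopping test and Step 4 use closures that have already been examined. Finally, $|\mathcal F|\le d\binom d{\le\omega}$, so Step 5 takes time $\mathrm{poly}(d)\binom d{\le\omega}$. This proves (iv). □

## Appendix G. Proof of Proposition 1

*Proof.* (i) The class $\mathcal E$ is contained in the Markov equivalence class.

(ii) Let $j$ be fully nonlinear, and let $B\ni j$ be closed. We show that $\mathrm{PA}_j\subseteq B$. By Lemma 2, $B\cap\mathrm{AN}(\{j\})$ is obtained from $\mathrm{AN}(\{j\})$ by deletions. Suppose a parent of $j$ is deleted, and let $i$ be the first one, deleted from $B'$.

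Given $X_{B'-j}$, the law of $X_j$ is still $\mathcal N(f_j,\sigma_j^2)$. So $i,j\in L(B')$. By Lemma 1(ii), $f_j$ is affine in $x_i$ for all values of its other arguments, a contradiction.

Hence the parents of $j$ precede it in every admissible order. In a clique that attains $\omega$, every node but the first has an incoming edge that can be reversed. None of these nodes is fully nonlinear, so $\omega-1\le\ell$.

(iii) We first connect any two admissible orders. The last node of the second order is removable from every closed set containing it, by Lemma 2. In the first order, move it to the end by adjacent exchanges. Each exchange involves two nodes removable from the same initial segment, so it preserves admissibility by Lemma 1(ii). Repeat on the remaining nodes.

It now suffices to show that one exchange preserves constant variances and the stated form of the conditional means. Let $z$ denote the variables before the exchanged pair $i,j$. By Lemma 1(ii),

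$$X_i\mid z\sim\mathcal N(\mu(z),\alpha),\qquad X_j\mid z,x_i\sim\mathcal N(\nu(z)+\beta(z)x_i,\gamma),$$

with constants $\alpha,\gamma$.

If the means are sums of univariate functions, $\beta$ is constant. If they are polynomials, then $\beta$ is a polynomial. It is bounded, because the precision $1/\alpha+\beta^2/\gamma$ of $X_i$ given $(z,x_j)$ is bounded. So it is constant in this case too.

After the exchange, both variances are constant, and both means are linear combinations of $\mu$, $\nu$ and $x_j$ with constant coefficients. The other conditionals do not change. □

## Appendix H. Proof of Proposition 2

*Proof.* Divide an ordered list of $d$ nodes into consecutive groups. The first has size $r+1$, the last has size $r$, and the others have size $2$ or $3$. Take the complete DAG along this order. In every group but the last, delete the edge between the final two nodes. Label the nodes uniformly at random.

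For a deleted edge, all earlier nodes are common parents and all later nodes are common children. By (D4), a set $B$ separates some pair only if it is a proper, nonempty union of initial groups. Call such a set a *hit*. Its size lies between $r+1$ and $d-r$, so a fixed set is a hit with probability at most $1/\binom dr$. The V-structures determine the last group, which consists of the nodes that are common children of every spouse link.

(i) Choose faithful linear Gaussian parameters, which exist for every DAG (Spirtes et al., 2000). Then $\mathcal E$ is the Markov equivalence class.

In each member, a deleted pair precedes all later groups because of the V-structures. Any other node of its group is a non-collider between the pair, so it precedes at least one of the two. Edges between groups therefore have fixed directions. Cliques within a group have at most $r$ nodes, and the last group can be ordered freely. Hence $\omega=r$.

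All Jacobians are constant and all nodes are removable, so a query that is not a hit has a predetermined answer. Consider a deterministic algorithm with at most $q$ queries, and follow its run on these predetermined answers. The probability that this run contains a hit is at most $q/\binom dr$. The probability that its output is correct is at most $1/\binom dr$. So the algorithm succeeds with probability at most $(q+1)/\binom dr$. Averaging over internal randomness extends the bound to randomized algorithms.

(ii) Add $\delta\sum_{i\in\mathrm{PA}_j}\sin x_i$ to each mechanism. For $\delta\ne0$ all nodes are fully nonlinear, so $\omega=1$.

The value $p_B(x_B)$ is the expected product of the factors of the nodes in $B$, when the other nodes are generated with $X_B$ held at $x_B$. By bounded convergence it is continuous in $(x_B,\delta)$. Each conditional dependence at $\delta=0$ is the failure of an identity between marginal densities at some point. There are finitely many dependences, so all persist for small $\delta$, and the model stays faithful.

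A test can report independence only when its variables form a hit. The count in (i) therefore applies. □

## Appendix I. Illustrative Examples

In both examples the noises are standard Gaussian.

**Example 1 (Assumption 1 is strictly weaker than faithfulness).** Let

$$X_1=N_1,\qquad X_2=X_1^2+N_2,\qquad X_3=(X_2-X_1^2)^2+N_3.$$

The DAG is complete, yet $X_3=N_2^2+N_3$ is independent of $X_1$. So the model is unfaithful.

All nodes are fully nonlinear. By Appendix G, the nonempty closed sets are $\{1\}$, $\{1,2\}$ and $V$. We have $J^{\{1,2\}}_{12}=2x_1$, $J^V_{13}=\partial_1f_3$ and $J^V_{23}=\partial_2f_3$, and the coefficient of $x_3$ in $J^V_{12}$ is $-4x_1$. None of these vanishes identically, so Assumption 1 holds.

**Example 2 (Equivalent ANMs need not be connected by single reversals).** Put $b=\sqrt3\cos X_1$, $c=\sqrt3\sin X_1$ and $a=c/(2-b)$. Let

$$X_1=N_1,\quad X_2=X_1^2+N_2,\quad X_3=X_1^2+aN_2+N_3,\quad X_4=X_1^2+bN_2+cN_3+N_4.$$

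Expressing $N_2$ and $N_3$ through the observed variables gives a model (1) on a complete DAG. Given $X_1$, the other three variables are Gaussian with

$$\Sigma=\begin{pmatrix}1&a&b\\a&1+a^2&2a\\b&2a&4\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}4&-2c&ac-b\\-2c&1+c^2&-c\\ac-b&-c&1\end{pmatrix}.$$

Each of $X_2,X_3,X_4$ has an upper tail heavier than a Gaussian one. Every nonempty closed set can be reduced to a single Gaussian variable, so it contains node $1$.

Each off-diagonal entry of both matrices vanishes for some, but not all, values of $X_1$. In a closed set, the conditional mean of any of $X_2,X_3,X_4$ therefore depends on every other variable in the set. Hence Assumption 1 holds.

The order $(1,4,3,2)$ has constant conditional variances $1,4,1,\tfrac14$. Placing node $3$ second or last gives it the nonconstant variance $1+a^2$ or $1/(1+c^2)$. Thus $\mathcal E_0$ has exactly two members, with orders $(1,2,3,4)$ and $(1,4,3,2)$, and they differ in three edges. Every route between them by single reversals passes through a heteroscedastic model. This is why Algorithm 1 explores $\mathcal E$ first and imposes constant variances only at the end.
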